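# The exact minimax error of high-dimensional mean regression with asymmetric, infinite-variance errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse mean regression with errors that may be skewed and heteroscedastic and have only a conditional moment of order $k\in(1,2]$. Luo and Gao bounded the error of penalized robust approximated quadratic M-estimators (PRAM) by an unspecified multiple of $\sqrt s(\log p/n)^{1-1/k}$. We determine the minimax error to first order. When $p/s\to\infty$ and $s\log(ep/s)/n\to0$, it equals
$$(1+o(1))\,C_{k,q}\,\sigma\left(\frac{s\log(ep/s)}{n}\right)^{1-1/k}.$$
Here $\sigma$ is the error scale, $q$ measures the permitted heteroscedasticity, and $C_{k,q}$ is given by a variational problem for one standard normal variable. The result holds for Gaussian covariates with any unknown well-conditioned covariance and, when $s\to\infty$, for covariates with i.i.d. sub-Gaussian coordinates. The bound is attained by refining a PRAM estimator with a sequential screening step, which is not polynomial time. Adapting to $s$ and $\sigma$ does not change the constant.

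## 1 Introduction

When regression errors are heavy-tailed, large residuals must be downweighted. When they are also skewed and heteroscedastic, downweighting biases the estimate of the conditional mean. This paper asks how much accuracy that conflict costs in a high-dimensional sparse model.

Fan et al. (2017) controlled the bias by letting the parameter of the Huber loss diverge. Sun et al. (2020) extended this approach to errors without a variance, and Pan et al. (2021) combined it with concave penalties. Building on Loh (2017), Luo and Gao (2019) introduced the PRAM class, which also contains redescending losses. For $1<k\le2$, their main result (Theorem 2 there) bounds the $\ell_2$ error of local stationary points by
$$C\sqrt s\,(\log p/n)^{1-1/k}.\tag{1}$$

We replace (1) by a bound whose rate and leading constant are both optimal.

* Theorem 1 is preparatory. It shows that a different tuning of PRAM gives the rate $(s\log(ep/s)/n)^{1-1/k}$, which improves (1) by a factor of order at least $s^{1/k-1/2}$.
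* Theorem 2 is the main result. It gives an estimator with leading constant $C_{k,q}$, and shows that every estimator exceeds any smaller constant with worst-case probability tending to one.
* Theorem 3 attains the same constant without knowledge of $s$ and $\sigma$.

The infinite-variance case differs in kind from the classical one. At $k=2$ the constant is $\sqrt2$ for every $q$. For $k<2$ it can depend on the degree of heteroscedasticity, and our lower bound comes from rare large responses whose frequency varies with the covariates.

**Related Works:** For heavy-tailed covariates, Zhou et al. (2026) obtain (1) up to a power of $\log s$. Without sparsity, Tajdini et al. (2026) show that $(p/n)^{1-1/k}$ is the minimax rate up to constants, and Theorem 1 gives the sparse analogue of that rate. The lower bound in Sun et al. (2020) is for fixed designs and has a design-dependent factor, so it does not conflict with our results. Li and Neykov (2026) obtain minimax rates up to constants under finite conditional variance.

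The constant $\sqrt2$ is known for Gaussian errors and isotropic Gaussian covariates (Su and Candès, 2016; Guo et al., 2024). For a scalar mean, sharp constants are due to Catoni (2012) when $k=2$ and to van Parys and Zwart (2026) when $k<2$. We know of no earlier exact constant for sparse mean regression with $k<2$.

Several ideas in our proofs have precedents. Our scores satisfy an exponential inequality in the style of Catoni, and the formula for $C_{k,q}$ is modelled on the dual form of the rate–distortion function (Csiszár, 1974). The screening step resembles list decoding. The lower bound uses the "nothing" side of the all-or-nothing phenomenon (Reeves et al., 2019; Luneau et al., 2020), with a decomposition over subsets of the support as in Scarlett and Cevher (2017). Those papers treat a known response channel. Here the error law is unknown and may depend on all $p$ covariates.

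Section 2 introduces the model and the estimator. Section 3 states the statistical results, Section 4 treats tuning and computation, and Section 5 concludes. Proofs are in the Appendix.

**Notation:** We put
$$\zeta=1-1/k,\qquad H=s\log(ep/s),\qquad \delta=H/n.$$
For vectors, $\langle u,u'\rangle_\Sigma=u^T\Sigma u'$, $\|u\|_\Sigma^2=u^T\Sigma u$ and $\|u\|_{(s)}=\max_{|J|\le s}\|u_J\|_2$. Norms of random variables are written $\|\cdot\|_{L_q}$, and $q'$ is the exponent conjugate to $q$. The variable $Z$ is standard normal. For $X\ge0$, $\operatorname{Ent}X=E[X\log X]-EX\log EX$. A *step function* is constant on each cell of a partition of $\mathbb R$ into finitely many intervals of positive length. The constant $C$ may change from line to line.

## 2 The screened PRAM method

### 2.1 Model settings

We observe $n$ independent copies of $(x,y)$, where
$$y=x^T\beta^*+\epsilon,\qquad \Sigma=E[xx^T],$$
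and $\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries. Fix $k\in(1,2]$ and $q\in(1,\infty]$.

**Assumption 1 (Errors).** $E(\epsilon\mid x)=0$ and $\|E(|\epsilon|^k\mid x)\|_{L_q}\le\sigma^k$.

The case $q=2$ is the condition of Luo and Gao with unit weights. The case $q=\infty$ is a uniform bound on the conditional moment. For a given law of $x$, let $\mathcal P$ be the set of all such models. There is no bound on the size of $\beta^*$.

**Assumption 2 (Covariates).** As $n\to\infty$, $p/s\to\infty$ and $\delta\to0$, and one of the following holds.

* **(G)** $x\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in a fixed interval $[k_l,k_u]\subset(0,\infty)$.
* **(I)** $s\to\infty$, and the coordinates of $x$ are i.i.d. with mean zero, variance one and sub-Gaussian norm at most a fixed $k_0$. In this case we set $k_l=k_u=1$.

Assumption 2 implies $H\to\infty$ and $s=o(H)$. Under (I), also $\log p=o(H)$.

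### 2.2 PRAM estimators

Given positive weight functions $w,v$, a PRAM estimator is a stationary point of $\mathcal L(\beta)+\sum_j\rho_\lambda(\beta_j)$ over $\|\beta\|_1\le R$, where $R\ge\|\beta^*\|_1$ and
$$\mathcal L(\beta)=\frac1n\sum_{i=1}^n\frac{w(x_i)}{v(x_i)}\,\ell_\alpha\big((y_i-x_i^T\beta)v(x_i)\big).$$
We use the conditions of Luo and Gao.

**Assumption 3 (Loss and penalty).**

(i) The function $\psi=\ell_\alpha'$ is $k_2$-Lipschitz, $\psi(0)=0$ and $|\psi|\le k_1\alpha$. Moreover $|1-\psi'(t)|\le d_1|t/\alpha|^k$ for almost all $|t|\le\alpha$.

(ii) The penalty $\rho_\lambda$ is even and vanishes at zero. On $(0,\infty)$ it is differentiable and nondecreasing, and $\rho_\lambda(t)/t$ is nonincreasing. Also $\rho_\lambda'(0+)=\lambda$, and $\rho_\lambda(t)+\mu t^2/2$ is convex.

These conditions cover the Huber, Tukey and Cauchy losses and the Lasso, SCAD and MCP penalties.

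### 2.3 Score functions

A *score pair* consists of step functions $h$ and $a\ge0$ such that $\|a(Z)\|_{L_{q'}}\le1$ and
$$E\exp\{t\,h(Z)-|t|^ka(Z)\}\le1\quad\text{for all }t\in\mathbb R.\tag{2}$$
Its *gain* is $A=E[Zh(Z)]$. Define
$$A_{k,q}=\sup_{(h,a)}E[Zh(Z)],\qquad C_{k,q}=\frac{k\,(k-1)^{-\zeta}}{A_{k,q}},\qquad \phi_n=C_{k,q}\,\sigma\delta^\zeta.\tag{3}$$

Fix $\eta\in(0,1/20]$ and a score pair with gain $A>0$. Choose $M\ge1$ with $\|h\|_\infty M^{1-k}\le(k-1)\eta$, and define the redescending score
$$g(z,t)=\{t\,h(z)-|t|^ka(z)\}\,\mathbf 1\{|t|\le M\}.$$
Set $\bar\alpha=\sigma\{(k-1)/\delta\}^{1/k}$ and $\phi=(A_{k,q}/A)\phi_n$. Then
$$\left(\frac{\sigma}{\bar\alpha}\right)^k=\frac{\delta}{k-1},\qquad \frac{A\phi}{\bar\alpha}=\frac{k\delta}{k-1}.\tag{4}$$

These choices have the following motivation. If a residual $r$ has slope $\phi$ in a unit direction $u$, the mean of $g(x^Tu,r/\bar\alpha)$ is at least about $A\phi/\bar\alpha-(\sigma/\bar\alpha)^k=\delta$. Over $n$ observations this amounts to $H$, roughly the logarithm of the number of possible supports.

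### 2.4 The screened estimator

Let $B_0$ and $N$ be large constants. Split the sample into blocks $\mathcal D_0,\dots,\mathcal D_{N+1}$. The first and last have size $\lfloor\eta n\rfloor$, and the others have size $m=\lfloor(1-2\eta)n/N\rfloor$.

**Step 1 (initial fit).** On half of $\mathcal D_0$, compute the Huber–Lasso estimator $\beta^\circ$ of Theorem 1(b) below. Let $\Theta$ be the set of $s$-sparse $\beta$ with $\|\beta-\beta^\circ\|_2\le B_0\phi$.

* Under (G), let $\hat\Sigma$ be the sample second-moment matrix of the covariates in $\mathcal D_0$.
* Under (I), let $\hat\Sigma=I$. On the other half of $\mathcal D_0$, estimate each $E[x_j(y-x^T\beta^\circ)]$ by a median of $\lceil16\log p\rceil$ block means, denoted $\hat d_j$. Keep in $\Theta$ only those $\beta$ with $\|\beta-\beta^\circ-\hat d\|_\infty\le B_0\sigma(\log p/n)^\zeta$.

Return $\beta^\circ$ if $\Theta$ is empty, or if $\hat\Sigma$ is singular on some set of $(N+2)s$ coordinates. Otherwise pick $\bar\beta\in\Theta$ and put $r_i=y_i-x_i^T\bar\beta$. Let $\mathcal F_0$ be a maximal $\eta\phi$-separated subset of $\Theta-\bar\beta$ in the norm $\|\cdot\|_{\hat\Sigma}$.

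**Step 2 (screening).** For $l=1,\dots,N$, let $f^\perp$ denote the component of $f$ that is $\hat\Sigma$-orthogonal to the earlier directions $u_1,\dots,u_{l-1}$. Let $\mathcal F_l$ consist of those $f\in\mathcal F_{l-1}$ with $\|f^\perp\|_{\hat\Sigma}\ge\phi$ for which $u_f=f^\perp/\|f^\perp\|_{\hat\Sigma}$ passes the test
$$\frac1m\sum_{i\in\mathcal D_l}g(x_i^Tu_f,\;r_i/\bar\alpha)\ge(1+6\eta)\delta.\tag{5}$$
If $\mathcal F_l$ is empty, go to Step 3. Otherwise draw $f$ uniformly from $\mathcal F_l$ and set $u_l=u_f$.

**Step 3 (refit).** For each selected direction, let $\hat c_l$ be the average of $r_i\,x_i^Tu_l$ over $\mathcal D_{N+1}$. Return
$$\hat\beta=\bar\beta+\sum_l\hat c_lu_l.$$

Because the error law depends on $x$, a direction unrelated to $\beta^*$ can pass (5) systematically. The orthogonalization deals with this. We show that only boundedly many mutually orthogonal directions can behave in this way.

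## 3 Statistical Properties

### 3.1 Estimation consistency

Write $T(\Delta)=\langle\nabla\mathcal L(\beta^*+\Delta)-\nabla\mathcal L(\beta^*),\Delta\rangle$. The restricted strong convexity assumption of Luo and Gao implies
$$T(\Delta)\ge\gamma\|\Delta\|_2^2-\tau\frac{\log p}{n}\|\Delta\|_1^2\quad\text{for }\|\Delta\|_2\le r_0.\tag{6}$$

**Theorem 1.** *Suppose Assumption 3 holds, Assumption 1 holds for $v(x)\epsilon$, and $w(x)x^Tu$ has sub-Gaussian norm bounded by a constant for all unit vectors $u$. Let $\alpha=\sigma\delta^{-1/k}$ and $\lambda_0=C_0\sigma s^{-1/2}\delta^\zeta$, where $C_0$ is a sufficiently large constant.*

*(a) Let $3\mu<4\gamma$ and $\lambda\ge\max\{\lambda_0,\,8\tau R\log p/n\}$. Outside an event of probability $e^{-H}$, whenever (6) holds, every PRAM stationary point $\tilde\beta$ within distance $r_0$ of $\beta^*$ satisfies*
$$\|\tilde\beta-\beta^*\|_2\le\frac{8\lambda\sqrt s}{4\gamma-3\mu},\qquad \|\tilde\beta-\beta^*\|_1\le\frac{64\lambda s}{4\gamma-3\mu}.$$

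*(b) Take the Huber loss, the Lasso penalty, $w=v=1$, $R=\infty$ and $\lambda=\lambda_0$. If $\Sigma\succeq k_lI$ and $\delta\to0$, then with probability tending to one every minimizer $\beta^\circ$ satisfies $\|\beta^\circ-\beta^*\|_2\le C\sigma\delta^\zeta$.*

**Remark 1.** The second lower limit on $\lambda$ in (a) is the one in Theorem 1 of Loh (2017), from which (1) is derived. When $\lambda_0$ is the larger limit, the rate is $\sigma\delta^\zeta$. The gain over (1) comes from measuring the gradient in $\|\cdot\|_{(s)}$ instead of $\|\cdot\|_\infty$, so that the bias is not multiplied by $\sqrt s$. A related device appears in Bellec et al. (2018).

### 3.2 The exact minimax error

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\phi_n$ be as in (3).*

*(a) Fix $\eta\in(0,1/20]$ and a score pair with gain $A>0$. If $B_0$ and then $N$ are sufficiently large constants, the screened estimator satisfies*
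$$\sup_{P\in\mathcal P}P\left\{\|\hat\beta-\beta^*\|_\Sigma>(1+7\eta)\frac{A_{k,q}}{A}\,\phi_n\right\}\to0,$$
*uniformly over the permitted covariate laws. The factor in front of $\phi_n$ can therefore be made arbitrarily close to one.*

*(b) For every $\eta>0$ and every sequence of permitted covariate laws,*
$$\inf_{\tilde\beta}\ \sup_{P\in\mathcal P}P\left\{\|\tilde\beta-\beta^*\|_\Sigma\ge(1-\eta)\phi_n\right\}\to1.$$
*The infimum includes randomized estimators that know the law of $x$.*

**Remark 2.** We have $\|u\|_2\le k_l^{-1/2}\|u\|_\Sigma$, with equality when $\Sigma=k_lI$. Hence the minimax $\ell_2$ error over the class (G) is $(1+o(1))k_l^{-1/2}\phi_n$, and under (I) it is $(1+o(1))\phi_n$. Theorem 2 assumes neither (6) nor a starting point near $\beta^*$. Consistency requires $n\gg s\log(ep/s)$, whereas (1) tends to zero only if $n\gg s^{k/(2k-2)}\log p$.

The constant can be bounded explicitly.

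**Proposition 1.** *We have $0<C_{k,q}<\infty$ and $C_{2,q}=\sqrt2$. Let $\gamma_E$ be Euler's constant, and put*
$$c_*=\frac{\log4\pi-\gamma_E}{\sqrt{2\pi}},\qquad \kappa_k=\sup_{t>0}\frac{\log\cosh t}{t^k},\qquad b=\frac{kq'}{kq'-1}.$$
*Then*
$$c_*^{-\zeta}\,\|Z\|_{L_q}^{-1/k}\le C_{k,q}\le k(k-1)^{-\zeta}\kappa_k^{1/k}\,\|Z\|_{L_b}^{-1}.$$

**Remark 3.** For $k=3/2$ and $q=2$, the two bounds are approximately $1.09$ and $1.26$. For finite $q$, both tend to $1/\|Z\|_{L_q}$ as $k\downarrow1$. Thus the constant depends on the permitted heteroscedasticity for $k$ near one, although it does not at $k=2$.

## 4 Implementation of the estimator

The initial fit is a convex program, and Step 3 involves at most $N$ averages. Step 2 examines up to $e^{(1+o(1))H}$ candidates, so the method is not polynomial time when $s$ grows.

The parameters $s$ and $\sigma$ can be chosen by validation. Hold out $\lfloor\eta n\rfloor$ observations. On the rest, run the estimator for all pairs
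$$s'=\lfloor(1+\eta)^i\rfloor\in[1,p],\qquad \sigma'=(1+\eta)^j\in[1/p,2p],\qquad i,j\in\mathbb Z.$$
For two distinct outputs $\beta,\beta'$, let $\hat Q(\beta,\beta')$ be the median of $\lceil40\log\log p\rceil$ block means, on the held-out data, of
$$\frac{x^T(\beta-\beta')}{\|\beta-\beta'\|_2}\left\{\frac{x^T(\beta+\beta')}{2}-y\right\}.\tag{7}$$
Set $\hat Q(\beta,\beta)=0$, and select an output $\check\beta$ minimizing $\max_{\beta'}\hat Q(\beta,\beta')$. This is a median-of-means tournament in the spirit of Lugosi and Mendelson (2020).

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $1/p\le\sigma\le p$. For every $\eta_0>0$, the constants of the procedure can be chosen independently of $s$ and $\sigma$ so that*
$$\sup_{P\in\mathcal P}P\{\|\check\beta-\beta^*\|_\Sigma>(1+\eta_0)\phi_n\}\to0.$$

## 5 Discussion

We have determined the first-order minimax error, in probability, of sparse mean regression under a conditional moment of order $k\in(1,2]$. A retuned PRAM estimator attains the optimal rate, and screening attains the optimal constant.

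The constant is proved only for the designs in Assumption 2. For general sub-Gaussian covariates we obtain the rate alone. We do not know whether a polynomial-time method attains $C_{k,q}$ when $k<2$. The case $q=1$ and adversarial contamination are not covered.

## Appendix

We use Bernstein's inequality, symmetrization and contraction in their standard forms (Boucheron et al., 2013), together with the following facts.

**(F1)** For independent centered $X_i$, $E|\sum X_i|^k\le2\sum E|X_i|^k$ (von Bahr and Esseen, 1965). By Markov's and Hoeffding's inequalities, the median of $J\le n$ block means of $n$ copies of $X$ is therefore within $C\|X\|_{L_k}(J/n)^\zeta$ of $EX$ with probability at least $1-e^{-J/8}$.

**(F2)** If $Ee^G\le1$ and $X\ge0$, then $E[XG]\le\operatorname{Ent}X$. This is the duality formula for entropy.

**(F3)** For $K,\varepsilon>0$ there is $c>0$ with the following property. For all large $p$, every $p\times p$ matrix with zero diagonal and operator norm at most $K$ has a principal submatrix of size at least $cp$ with operator norm at most $\varepsilon$ (Bourgain and Tzafriri, 1987).

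### A. Establishing the properties of the constant

**Proof of Proposition 1.** Let $h$ be an odd step function with $\kappa_k\|h(Z)\|_{L_{kq'}}^k=1$, and put $a=\kappa_k|h|^k$. By symmetry, the left side of (2) equals $E[\cosh(th)e^{-\kappa_k|th|^k}]$, which is at most one. Optimizing over $h$ by Hölder duality gives $A_{k,q}\ge\kappa_k^{-1/k}\|Z\|_{L_b}$. This is the upper bound on $C_{k,q}$.

Now take any score pair and $t>0$. Apply (F2) and (2) with $(X,t)=(Z_+,t)$ and $(Z_-,-t)$, and add the results:
$$tA-t^k\|Z\|_{L_q}\le2\operatorname{Ent}Z_+=c_*.$$
Optimizing over $t$ gives the lower bound on $C_{k,q}$.

To see that $A_{k,q}<\infty$ also when $q=\infty$, let $e(z)=\operatorname{Ent}\mathbf 1\{Z>z\}$. By (F2) and $Ea(Z)\le1$, we have $tE[h(Z)\mathbf 1\{Z>z\}]\le e(z)+t^k$. Taking $t=e(z)^{1/k}$ bounds this expectation by $2e(z)^\zeta$. The same bound holds for $-E[h(Z)\mathbf 1\{Z<-z\}]$. Integrating gives $A\le4\int_0^\infty e(z)^\zeta dz<\infty$.

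For $k=2$, expanding (2) at $t=0$ gives $Eh^2\le2Ea\le2$, so $A_{2,q}\le\sqrt2$. Conversely, let $h$ be $\sqrt2$ times the conditional mean of $Z$ on each cell, and let $a=1$. Jensen's inequality gives (2), and the gain tends to $\sqrt2$ as the partition is refined. ∎

The next lemma converts the definition of $C_{k,q}$ into a nearly least favorable model.

**Lemma 1.** *Fix a partition into finitely many intervals, and let $\bar z$ be the step function equal to the conditional mean of $Z$ on each cell. Let $c,\varepsilon>0$ and $I_0=(c/C_{k,q})^{1/\zeta}$. There are finitely many reals $t_b$ and nonzero step functions $\nu_b\ge0$ such that*
$$\Big\|\sum_bt_b\nu_b-c\bar z\Big\|_\infty\le\varepsilon,\qquad \Big\|\sum_b|t_b|^k\nu_b(Z)\Big\|_{L_q}\le1+\varepsilon,\qquad \sum_b\operatorname{Ent}\nu_b(Z)\le I_0+\varepsilon.$$

*Proof.* Work in the finite-dimensional space of triples $(f_1,f_2,I)$, where $f_1,f_2$ are step functions on the partition and $I\in\mathbb R$. Let $\mathcal C$ be the set of triples for which some finite family satisfies
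$$f_1=\sum_bt_b\nu_b,\qquad f_2\ge\sum_b|t_b|^k\nu_b,\qquad I\ge\sum_b\operatorname{Ent}\nu_b(Z).$$
This is a convex cone, because families can be concatenated and $\operatorname{Ent}$ is homogeneous of degree one. The set
$$\mathcal K=\{(c\bar z,f_2,I_0):f_2\ge0,\ \|f_2(Z)\|_{L_q}\le1\}$$
is compact and convex. It suffices to show that $\mathcal K$ meets the closure of $\mathcal C$.

Suppose not. Then some linear functional $E[af_2]-E[hf_1]+\theta I$ is nonnegative on $\mathcal C$ and negative on $\mathcal K$. It follows that $a\ge0$, $\theta\ge0$,
$$cE[Zh]>\|a\|_{L_{q'}}+\theta I_0,\tag{8}$$
and
$$E[\nu\,(th-|t|^ka)]\le\theta\operatorname{Ent}\nu\quad\text{for all }t\text{ and all }\nu\ge0\text{ on the partition}.\tag{9}$$

By (8), $h\ne0$. If $\theta=0$, taking $\nu$ to be the indicator of a cell and letting $t\to0$ from either side in (9) gives $h=0$. So we may normalize $\theta=1$.

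Taking $\nu=e^{th-|t|^ka}$ in (9) gives $E\nu\le1$, which is (2). Since $h\ne0$, this forces $a\ne0$. Put $d=\|a\|_{L_{q'}}^{1/k}$. Then $(h/d,a/d^k)$ is a score pair, and (8) yields $cA_{k,q}d-d^k>I_0$. This is impossible, because
$$\sup_{d\ge0}\,(cA_{k,q}d-d^k)=(k-1)(cA_{k,q}/k)^{1/\zeta}=I_0.\qquad∎$$

### B. Proofs

Theorem 1 rests on the following gradient bound.

**Lemma 2.** *Under the conditions of Theorem 1, $\|\nabla\mathcal L(\beta^*)\|_{(s)}\le C\sigma\delta^\zeta$ with probability at least $1-e^{-H}$.*

*Proof.* For a unit vector $u$, put $U=w(x)x^Tu$ and $X=U\psi(v(x)\epsilon)$. Assumption 3(i) gives $|\psi(t)-t|\le C\alpha^{1-k}|t|^k$. Conditional centering and Hölder's inequality then give
$$|EX|\le C\alpha^{1-k}\sigma^k\|U\|_{L_{q'}}\le C\alpha\delta.$$
For integers $j\ge2$,
$$E|X|^j\le(k_1\alpha)^{j-k}k_2^k\sigma^k\|U\|_{L_{jq'}}^j\le j!\,(C\alpha)^j\delta.$$
By Bernstein's inequality, the sample mean of $X$ exceeds $C\alpha\delta$ with probability at most $e^{-4H}$. Take a union bound over $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. These nets have at most $\binom ps5^s\le e^{3H}$ points in total. Finally, $\alpha\delta=\sigma\delta^\zeta$. ∎

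**Proof of Theorem 1.** Sorting the entries of $\Delta$ by magnitude and splitting them into blocks of size $s$ gives, for every vector $G$,
$$|\langle G,\Delta\rangle|\le\|G\|_{(s)}\big(\|\Delta\|_2+s^{-1/2}\|\Delta\|_1\big).\tag{10}$$
Choose $C_0$ so that Lemma 2 gives $\|\nabla\mathcal L(\beta^*)\|_{(s)}\le\lambda\sqrt s/4$.

Let $\Delta=\tilde\beta-\beta^*$, and let $S$ be the support of $\beta^*$. Assumption 3(ii) gives $\max(0,\lambda-\mu t)\le\rho_\lambda'(t)\le\lambda$ for $t>0$. The penalty term $\rho_\lambda'(\tilde\beta_j)\Delta_j$ is therefore at least $-\lambda|\Delta_j|$ for $j\in S$, and at least $\frac34(\lambda|\Delta_j|-\mu\Delta_j^2)$ for $j\notin S$. Stationarity in the direction of $\beta^*$, together with (10), yields
$$T(\Delta)\le2\lambda\sqrt s\|\Delta\|_2-\tfrac\lambda2\|\Delta\|_1+\tfrac34\mu\|\Delta\|_2^2.\tag{11}$$

(a) Since $\|\Delta\|_1\le2R$, the term subtracted in (6) is at most $\lambda\|\Delta\|_1/4$. Hence
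$$(\gamma-\tfrac34\mu)\|\Delta\|_2^2+\tfrac\lambda4\|\Delta\|_1\le2\lambda\sqrt s\|\Delta\|_2,$$
and both bounds follow.

(b) Here $\mu=0$ and $T\ge0$, so (11) gives $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. We use the small-ball method of Mendelson (2015). By the Paley–Zygmund inequality, there is $c>0$ with $P(|x^Tu|\ge2c)\ge3c$ for every unit $u$.

Let $\chi(t)=\min\{(|t|/c-1)_+,1\}$, and consider unit vectors $u$ with $\|u\|_1\le4\sqrt s$. By symmetrization, contraction and (10), the expected uniform deviation of $n^{-1}\sum_i\chi(x_i^Tu)$ from its mean is at most
$$C\,E\Big\|n^{-1}\sum_i\pm x_i\Big\|_{(s)}=O(\sqrt\delta),$$
where the signs are independent and uniform. Also $P(|\epsilon|>\alpha/2)\le2^k\delta$. So, with probability tending to one, each such $u$ has at least $cn$ indices with $|x_i^Tu|\ge c$ and $|\epsilon_i|\le\alpha/2$.

All summands of $T$ are nonnegative for the Huber loss. Keeping only these indices gives
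$$T(\Delta)\ge c^2\|\Delta\|_2\min\{c\|\Delta\|_2,\alpha/2\}.$$
Compare this with (11), where $\lambda\sqrt s=C_0\alpha\delta=o(\alpha)$. We obtain $\|\Delta\|_2\le2C_0c^{-3}\sigma\delta^\zeta$. ∎

For Theorem 2(a) we need three lemmas. From now on $\Delta=\beta^*-\bar\beta$ and $r=x^T\Delta+\epsilon$. Expectations are over a fresh observation, given $\mathcal D_0$. Call a direction *eligible* if, given $\mathcal D_0$, it can be tested in some round of Step 2. All $o(\cdot)$ terms are uniform over the models and the eligible directions.

**Lemma 3.** *For $B_0$ large, the following hold on an event that is determined by $\mathcal D_0$ and has probability tending to one.*

*(i) $\beta^*\in\Theta$, $\|\Delta\|_2\le2B_0\phi$ and $\log|\mathcal F_0|\le(1+o(1))H$. For all $(N+2)s$-sparse $u,u'$,*
$$\langle u,u'\rangle_{\hat\Sigma}=\langle u,u'\rangle_\Sigma+o(1)\|u\|_\Sigma\|u'\|_\Sigma.$$

*(ii) For fixed $K$ and eligible $\hat\Sigma$-orthonormal $u_1,\dots,u_K$, the vector $(x^Tu_l)_{l\le K}$ converges in law to $N(0,I_K)$. For eligible $u$,*
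$$E[h(x^Tu)\,r]=A\langle u,\Delta\rangle_{\hat\Sigma}+o(\phi).$$

*(iii) If $W=W(x)\ge0$ is bounded by a fixed constant, then*
$$E\big[W|r/\bar\alpha|^k\big]\le\frac{\delta}{k-1}\big(\|W\|_{L_{q'}}+o(1)\big).$$

*Proof.* (i) Theorem 1(b) gives $\|\beta^*-\beta^\circ\|_2\le B_0\phi$. Under (I), the variable $x_j(y-x^T\beta^\circ)$ has mean $\beta_j^*-\beta_j^\circ$ and $L_k$ norm $O(\sigma)$. So (F1) and a union bound show that $\beta^*$ also meets the $\ell_\infty$ constraint.

Under (G), the sample covariance on a fixed set of $d$ coordinates has relative error $O(\sqrt{(d+t)/n})$ with probability at least $1-2e^{-t}$, provided $d+t=o(n)$. A union bound with $d=2(N+2)s$ and $t=O(H)$ gives the comparison of inner products. Under (I) this comparison is trivial. A volume argument on each support gives $|\mathcal F_0|\le\binom psC^s$, and $s=o(H)$.

(ii) Eligible directions are $(N+1)s$-sparse, so (i) applies to them. Under (I) we also have $\|f\|_\infty=o(\phi)$ for all $f\in\Theta-\bar\beta$, because $\log p=o(H)$. In round $l$,
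$$\|u_f\|_\infty\le\|f\|_\infty/\phi+2B_0\sum_{j<l}\|u_j\|_\infty.$$
By induction, eligible directions have $\|u\|_\infty=o(1)$ under (I).

Consider $(x^Tu_1,\dots,x^Tu_K,x^T\Delta/\phi)$ along any subsequence on which its covariance converges. The limit law is Gaussian. This is immediate under (G), and follows from Lyapunov's theorem under (I). For a centered Gaussian pair $(Z,Z')$ we have $E[h(Z)Z']=A\operatorname{Cov}(Z,Z')$. Now $E(r\mid x)=x^T\Delta$, the function $h$ is bounded and almost everywhere continuous, and $x^T\Delta/\phi$ is bounded in $L_2$. Both claims follow.

(iii) The Minkowski and Hölder inequalities give
$$(E[W|r|^k])^{1/k}\le\sigma\|W\|_{L_{q'}}^{1/k}+\|W\|_{L_\infty}^{1/k}\|\Delta\|_\Sigma.$$
Use $\|\Delta\|_\Sigma=o(\sigma)$ and (4). ∎

We work on the event of Lemma 3 until the end of the proof of Theorem 2(a).

**Lemma 4.** *An eligible $u$ with $\langle u,\Delta\rangle_{\hat\Sigma}\ge(1+4\eta)\phi$ passes (5) on a fresh block with probability $1-o(1)$.*

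*Proof.* The choice of $M$ gives $g(z,t)\ge th(z)-|t|^k\{a(z)+(k-1)\eta\}$ for all $z,t$. By Lemma 3(ii), Lemma 3(iii) and (4),
$$E\,g(x^Tu,r/\bar\alpha)\ge\delta\left\{\frac{(1+4\eta)k-1}{k-1}-\eta-o(1)\right\}\ge(1+7\eta-o(1))\delta.$$
Since $k\le2$ and $g$ vanishes for $|t|>M$, we have $g(z,t)^2\le C|t|^k$. The block average thus has variance $O(\delta/m)$. This is $o(\delta^2)$, because $m\delta\to\infty$. Chebyshev's inequality completes the proof. ∎

Call an eligible $u$ *exceptional* if $E\exp\{g(x^Tu,r/\bar\alpha)\}>1+\eta\delta$.

**Lemma 5.** *There is a constant $K$, not depending on $N$, such that for large $n$ there are no $K$ mutually $\hat\Sigma$-orthogonal exceptional directions.*

*Proof.* Differentiating (2) at $t=0$ gives $Eh(Z)=0$. Write
$$e^{g(z,t)}-1=t\,h(z)+F(z,t).$$
Then $|F(z,t)|\le C|t|^k$, and $EF(Z,t)\le0$ for every $t$ by (2). As functions of $z$, both $h$ and $F$ are constant on the cells $I_1,\dots,I_J$ of a fixed partition.

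Let $u_1,\dots,u_K$ be eligible and orthonormal. Put $Z_l=x^Tu_l$ and
$$W=\sum_{j=1}^J\left|\frac1K\sum_{l=1}^K\mathbf 1\{Z_l\in I_j\}-P(Z\in I_j)\right|.$$
Then $0\le W\le2$, and Lemma 3(ii) gives $EW^2\le J/K+o(1)$. For every $x$ and every $t$,
$$\Big|\frac1K\sum_lh(Z_l)\Big|\le CW,\qquad \frac1K\sum_lF(Z_l,t)\le CW|t|^k.$$
These bounds are pointwise, so we may substitute $t=r/\bar\alpha$ however the error depends on $x$. In the linear term we first use $E(r\mid x)=x^T\Delta$. By Lemma 3(iii) and $\|\Delta\|_\Sigma/\bar\alpha=O(\delta)$,
$$\frac1K\sum_l\big(Ee^{g(Z_l,r/\bar\alpha)}-1\big)\le C\delta\big(\|W\|_{L_2}+\|W\|_{L_{q'}}+o(1)\big).$$
Here $C$ depends on neither $K$ nor $N$. For a sufficiently large $K$ and all large $n$, the right side is below $\eta\delta$. So some $u_l$ is not exceptional. ∎

**Proof of Theorem 2(a).** Take $N\ge K/\eta$.

*The list becomes empty.* Condition on everything before round $l$. By Markov's inequality, a non-exceptional direction passes (5) with probability at most
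$$(1+\eta\delta)^me^{-(1+6\eta)m\delta}\le e^{-(1+5\eta)m\delta}.$$
Put $\pi=e^{-(1+2\eta)H/N}$. The direction $u_l$ comes from a uniformly chosen survivor, so
$$P\{|\mathcal F_l|>\pi|\mathcal F_{l-1}|,\ u_l\text{ is not exceptional}\}\le\frac{E\,\#\{f\in\mathcal F_l:u_f\text{ is not exceptional}\}}{\pi|\mathcal F_{l-1}|}\le\frac{e^{-(1+5\eta)m\delta}}{\pi}.$$
This tends to zero, because $m\delta=(1-2\eta+o(1))H/N$ and $(1+5\eta)(1-2\eta)>1+2\eta$.

By Lemma 5, fewer than $K$ selected directions are exceptional. With probability tending to one, every other round shrinks the list by at least the factor $\pi$. On this event, if all $N$ lists were nonempty, then
$$1\le|\mathcal F_N|\le\exp\{(1+o(1))H-(1-\eta)(1+2\eta)H\}<1.$$
Hence the list is empty by round $N$.

*The selected span is close to $\Delta$.* Choose $f^*\in\mathcal F_0$ with $\|f^*-\Delta\|_{\hat\Sigma}\le\eta\phi$. Suppose that $f^*$ is present at the start of a round and $\|f^{*\perp}\|_{\hat\Sigma}\ge(1+5\eta)\phi$. Then $\langle u_{f^*},\Delta\rangle_{\hat\Sigma}\ge(1+4\eta)\phi$, so by Lemma 4, $f^*$ survives that round with conditional probability $1-o(1)$.

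There are at most $N$ rounds, and $f^*$ is eventually removed. With probability tending to one, it is therefore removed in a round where $\|f^{*\perp}\|_{\hat\Sigma}<(1+5\eta)\phi$. Consequently the $\hat\Sigma$-distance from $\Delta$ to the span of the selected directions is at most $(1+6\eta)\phi$.

*The refit is accurate.* Given the earlier blocks and draws, $r\,x^Tu_l$ has mean $\langle u_l,\Delta\rangle_\Sigma=\langle u_l,\Delta\rangle_{\hat\Sigma}+o(\phi)$. Its $L_k$ norm is $O(\sigma)$, by Hölder's inequality and $q>1$. By (F1), $\hat c_l$ differs from its mean by $O_P(\sigma n^{-\zeta})$, which is $o_P(\phi)$ since $H\to\infty$. Thus
$$\|\hat\beta-\beta^*\|_{\hat\Sigma}\le(1+6\eta)\phi+o_P(\phi).$$
The vector $\hat\beta-\beta^*$ is $(N+2)s$-sparse, so Lemma 3(i) finishes the proof. ∎

For Theorem 2(b) we need two more lemmas. The first corrects a small error in a conditional mean while revealing little information.

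**Lemma 6.** *Let $j_0=(k+1)/(k-1)$. For every $\omega>0$ there are laws $Q_z$, $z\in\mathbb R$, such that $Q_z$ has mean $z$ and central absolute $k$th moment at most $C_1$, and*
$$\mathrm{KL}(Q_z\|Q_0)\le C_1\,\omega\,(1+|z|\omega^{-\zeta})^{j_0}.$$
*The constant $C_1$ depends only on $k$.*

*Proof.* For $l\ge0$ put $d_l=\omega^{-1/k}2^{-l}$ and $n_l=\omega2^{l(k+1)/2}$. Let $Q_0$ be the law of $\sum_ld_l(N_l^+-N_l^-)$, where the $N_l^\pm$ are independent Poisson variables with mean $n_l$. The series converges in $L_2$.

Given $z$, take the first $l$ with $n_ld_l=\omega^\zeta2^{l(k-1)/2}\ge|z|$. Define $Q_z$ by increasing the mean of $N_l^{\operatorname{sign}z}$ by $|z|/d_l\le n_l$. Then $Q_z$ has mean $z$. By data processing, the divergence is at most the divergence between the two Poisson laws, which is at most $n_l$. Minimality of $l$ gives the stated bound.

A Poisson variable $X$ satisfies $E|X-EX|^k\le2EX$, by interpolation between the first two moments. So (F1) bounds the central moment of $Q_z$ by $12\sum_ln_ld_l^k=12\sum_l2^{-l(k-1)/2}$. ∎

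The second lemma shows that, below the information threshold, no fixed fraction of the support can be located.

**Lemma 7.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^{p'}$ have i.i.d. entries, where $p'\le p$ and $p'/p$ is bounded away from zero. Let $S$ be an independent uniform $s$-subset, and put $Z_i=s^{-1/2}\sum_{j\in S}\xi_{ij}$. Given $(S,\xi)$, draw independent labels $Y_i$ that equal $b\ge1$ with probability $\delta\nu_b(Z_i)$, and equal $0$ otherwise. Here the $\nu_b\ge0$ are finitely many fixed step functions.*

*Suppose that each $E\nu_b(Z_1)$ is bounded away from zero and $\sum_b\operatorname{Ent}\nu_b(Z_1)\le1-\eta$. Then there is an event $\mathcal G$, determined by $(S,\xi,Y)$, with $P(\mathcal G)\to1$ and the following property. Every randomized set $\hat S=\hat S(\xi,Y)$ with $|\hat S|\le4s/\eta^2$ satisfies*
$$P\{\mathcal G,\ |\hat S\cap S|\ge\eta^2s/4\}\le\exp\{-\eta^3H/10+o(H)\}.$$

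*Proof.* Call a set *large* if it has at least $\eta^2s/4$ elements. Let $P_\varnothing$ be the law under which $\xi$ and $Y$ are independent with their given marginals. Let $\Lambda_S$ be the likelihood ratio of the model with support $S$ against $P_\varnothing$. For $B\subset S$, put
$$\Lambda_B=\prod_i\frac{P_S(Y_i\mid\xi_{i,B})}{P(Y_i)},\qquad \nu_{b,B}=E[\nu_b(Z_1)\mid\xi_{1,B}].$$

We first record a form of Han's inequality:
$$\operatorname{Ent}\nu_{b,B}\le\frac{|B|}{s}\operatorname{Ent}\nu_b(Z_1).\tag{12}$$
To see this, tilt the law of $\xi_{1,S}$ by the normalized density $\nu_b(Z_1)/E\nu_b(Z_1)$. The tilted law is exchangeable. Let $D_j$ be the relative entropy of its first $j$ coordinates with respect to the original product law. By the chain rule, exchangeability and convexity of relative entropy, $D_j-D_{j-1}$ is nondecreasing. Since $D_0=0$, we get $D_j\le(j/s)D_s$, which is (12).

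For $0<\theta\le1$, separating the label $0$ from the others gives
$$\big(E_S\Lambda_B^\theta\big)^{1/n}=1+\delta\sum_b\left\{\frac{E\nu_{b,B}^{1+\theta}}{(E\nu_b)^\theta}-E\nu_b\right\}+O(\delta^2).$$
The term in braces is $\theta\operatorname{Ent}\nu_{b,B}+O(\theta^2)$, uniformly in $B$. By (12),
$$\log E_S\Lambda_B^\theta\le H\{\theta(1-\eta)|B|/s+O(\theta^2)+O(\delta)\}.$$
Fix $\theta$ small. Markov's inequality and a union bound over $2^s=e^{o(H)}$ sets show that, with probability tending to one,
$$\Lambda_B\le\exp\{(1-\eta/2)H|B|/s\}\quad\text{for all large }B\subset S.\tag{13}$$

Let
$$W=\binom{p'}s^{-1}\sum_{S':\,S'\cap S\text{ large}}\Lambda_{S'}.$$
If $S'\cap S=B$, the conditional mean of $\Lambda_{S'}$ given $S$, $Y$ and the columns of $\xi$ in $S$ equals $\Lambda_B$. The fraction of sets $S'$ containing $B$ is at most $(s/p')^{|B|}$. On the event (13), the conditional mean of $W$ is therefore at most
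$$\sum_{B\subset S\text{ large}}(s/p')^{|B|}\Lambda_B\le\exp\{-\eta^3H/8+o(H)\}.$$
Hence the event $\mathcal G=\{W\le w_0\}$, with $w_0=e^{-\eta^3H/10}$, has probability tending to one.

Finally put $U_B=\binom{p'}s^{-1}\sum_{S'\supset B}\Lambda_{S'}$. For any event $\mathcal A$ determined by the data and the randomization, $P(B\subset S,\ \mathcal A)=E_\varnothing[U_B\mathbf 1_{\mathcal A}]$. If $\mathcal G$ holds and $B=\hat S\cap S$ is large, then $U_B\le W\le w_0$. The probability in the lemma is thus at most
$$E_\varnothing\sum_{B\subset\hat S}U_B\mathbf 1\{U_B\le w_0\}\le2^{4s/\eta^2}w_0.\qquad∎$$

**Proof of Theorem 2(b).** Fix $\eta\in(0,1/5)$ and $\omega_0>0$. Put $c=(1-\eta)C_{k,q}$ and $\kappa=\eta C_1^{-1/k}$. A fine partition and a small $\varepsilon\le\eta/4$ will be chosen below. Let $(t_b,\nu_b)$ be the family given by Lemma 1.

*The covariates.* Under (G), rescale the coordinates to unit variance. This changes neither sparsity nor the loss. By (F3), there is a set $J$ of $p'\ge c_\varepsilon p$ coordinates with $\|\Sigma_{JJ}-I\|_{\mathrm{op}}\le\varepsilon$. Write $x_J=\Sigma_{JJ}^{1/2}\xi$ with $\xi$ standard Gaussian. Under (I), let $J$ contain all coordinates and let $\xi=x$.

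*The model.* Draw a uniform $s$-subset $S\subset J$, and set $u_S=s^{-1/2}\mathbf 1_S$ and $\beta^*=c\delta^\zeta u_S$. Put $Z_S=\xi^Tu_S$ and
$$\Gamma=c\,x^Tu_S-\sum_bt_b\nu_b(Z_S).$$
The variable $Z_S$ is standard normal under (G). Under (I) it converges in law to $Z$, and each of its moments stays bounded. In both cases,
$$\limsup_n\|\Gamma\|_{L_{j_0}}\le c\|Z-\bar z(Z)\|_{L_{j_0}}+c\varepsilon\|Z\|_{L_{j_0}}+\varepsilon.$$
Choose the partition and $\varepsilon$ so that the right side is below $\kappa\omega_0^\zeta$. Since $I_0\le(1-\eta)^2$, the hypotheses of Lemma 7 hold for large $n$.

Generate the label $Y$ as in Lemma 7 and set $t_0=0$. Use Lemma 6 with $\omega=\omega_0\delta$. Given $(S,x)$, draw $Y'\sim Q_{\delta^\zeta\Gamma/\kappa}$ independently of $Y$, and define
$$y=\delta^{-1/k}t_Y+\kappa Y'.$$
For every $S$ we have $E(y\mid x)=x^T\beta^*$ exactly. Also $E(|\delta^{-1/k}t_Y|^k\mid x)=\sum_b|t_b|^k\nu_b(Z_S)$, and the conditional mean of $\delta^{-1/k}t_Y$ is uniformly $O(\delta^\zeta)$. Minkowski's inequality gives
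$$\big\|E(|y-x^T\beta^*|^k\mid x)\big\|_{L_q}^{1/k}\le(1+\varepsilon)^{1/k}+\eta+o(1)\le1+2\eta.$$
So every one of these models satisfies Assumption 1 with $\sigma=1+2\eta$.

*An accurate estimator locates part of the support.* Let $\tilde\beta$ be any estimator. We may let it observe $x_i$, $Y_i$ and $Y_i'$ separately. Put $\hat w=\Sigma_{JJ}^{-1/2}(\Sigma\tilde\beta)_J$. Projecting $x^T(\tilde\beta-\beta^*)$ in $L_2$ onto the span of the coordinates of $\xi$ gives
$$\|\tilde\beta-\beta^*\|_\Sigma\ge\|\hat w-c\delta^\zeta u_S\|_2-\varepsilon c\delta^\zeta.$$
Let $\hat S=\{j:|\hat w_j|>\eta\|\hat w\|_2/(2\sqrt s)\}$, so that $|\hat S|\le4s/\eta^2$.

Suppose $\|\tilde\beta-\beta^*\|_\Sigma\le(1-2\eta)c\delta^\zeta$. Then $\|\hat w-c\delta^\zeta u_S\|_2\le(1-\eta)c\delta^\zeta$, which forces
$$\eta\le\frac{\langle\hat w,u_S\rangle}{\|\hat w\|_2}\le\frac\eta2+\sqrt{\frac{|\hat S\cap S|}{s}}.$$
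Thus $|\hat S\cap S|\ge\eta^2s/4$.

*Change of measure.* Let $P_1$ be the joint law of $S$ and the data. Let $P_0$ be the law obtained by drawing every $Y_i'$ from $Q_0$ instead. The law of $(S,\xi,Y)$ is the same under both. By Lemma 6 and the bound on $\Gamma$,
$$\mathrm{KL}(P_1\|P_0)\le2^{j_0}C_1\omega_0H.$$
Under $P_0$, the variables $x_{J^c}$ and $Y'$ can be simulated from $\xi$ without knowing $S$. So $\hat S$ is a randomized function of $(\xi,Y)$, and Lemma 7 applies.

For any event $\mathcal A$, data processing gives $P_1(\mathcal A)\log\{1/P_0(\mathcal A)\}\le\mathrm{KL}(P_1\|P_0)+\log2$. Apply this to the event in Lemma 7, and use $P_1(\mathcal G)\to1$. Uniformly over estimators,
$$P_1\{\|\tilde\beta-\beta^*\|_\Sigma\le(1-2\eta)c\delta^\zeta\}\le10\cdot2^{j_0}C_1\,\omega_0/\eta^3+o(1).$$
Neither the class $\mathcal P$ nor the radius depends on $\omega_0$, so we may let $\omega_0\downarrow0$ in the resulting minimax bound. For $\sigma=1+2\eta$, the radius is at least $(1-5\eta)\phi_n$. Rescaling $y$ gives any other $\sigma$, and $\eta$ is arbitrary. ∎

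**Proof of Theorem 3.** There are $O(\log^2p)$ outputs. Write $d_\beta=\|\beta-\beta^*\|_\Sigma$, and let $\beta_*$ be an output with the smallest error $d_*$. The grid contains a pair with $s\le s'\le(1+\eta)s$ and $\sigma\le\sigma'\le(1+\eta)\sigma$. By Theorem 2(a), suitable constants give $d_*\le(1+\eta_0/2)\phi_n$ with probability tending to one.

Given the outputs, the variable (7) has mean $(d_\beta^2-d_{\beta'}^2)/(2\|\beta-\beta'\|_2)$, and its $L_k$ norm is at most $C(\sigma+d_\beta+d_{\beta'})$. Put $\omega=C(\log\log p/n)^\zeta$. By (F1) and a union bound, with probability tending to one, every $\hat Q(\beta,\beta')$ is within $\omega(\sigma+d_\beta+d_{\beta'})$ of that mean.

Since $\|\beta-\beta'\|_2\le(d_\beta+d_{\beta'})/\sqrt{k_l}$, for large $n$ every output $\beta$ satisfies
$$\hat Q(\beta_*,\beta)\le\omega(\sigma+2d_*),\qquad \hat Q(\beta,\beta_*)\ge\big(\tfrac12\sqrt{k_l}-\omega\big)(d_\beta-d_*)-\omega(\sigma+2d_*).$$
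The definition of $\check\beta$ now gives $d_{\check\beta}-d_*\le C\omega(\sigma+d_*)$. This is $o(\phi_n)$, because $\log\log p=o(H)$. ∎
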